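# High-Accuracy Sampling from Stochastic Nested Potentials via Bounded Unbiased Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampling from a Gibbs distribution whose potential is a composition of $T$ expected-value maps, each accessible only through noisy evaluations. For maps of smoothness $s\ge1$ with bounded noise, we determine the optimal dependence of the query complexity on the total variation error $\delta$, at every fixed depth and uniformly in the dimensions. With a fixed budget the complexity is $\Theta(\delta^{-2/s})$. In expectation it is $\Theta(\delta^{1-2/s})$ for $s<2$, $\Theta(\log(1/\delta))$ for $s=2$, and $\Theta(1)$ for $s>2$. Under a log-Sobolev inequality, the dependence on the other parameters can be made polynomial at an additive polylogarithmic cost. Earlier high-accuracy samplers need an unbiased light-tailed oracle, which nesting destroys. Our main tool is an unbiased estimator of a nested expectation that is bounded on every run and whose cost has the optimal tail.

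## 1 Introduction

We want to draw a sample from

$$
\pi(dx)\propto e^{-F(x)-r(x)}\,dx,\qquad F=f_T\circ\cdots\circ f_1,\qquad f_t(y)=\mathbf E_{\xi_t}f_{t,\xi_t}(y).\tag{1}
$$

Here $f_t:\mathbb R^{d_{t-1}}\to\mathbb R^{d_t}$ with $d_T=1$, the function $r$ is known and convex, and the laws of the $\xi_t$ are unknown.

A basic special case is the generalized posterior of a simulator $g_\xi$, where a loss compares the mean simulated statistics with data:

$$
\pi(dx)\propto\exp\bigl(-\mathrm{loss}(\mathbf E_\xi\, g_\xi(x))-r(x)\bigr)\,dx .
$$

How many evaluations of the sample maps are needed to sample from $\pi$ within total variation $\delta$?

## 2 Motivation and Previous Works

Minimization of nested objectives has been studied extensively. For example, Zhang and Xiao (2019) handle any depth by evaluating each sample map at several nearby inputs. We use the same kind of oracle. For sampling, the usual approach plugs batch averages into (1), which changes the target (Frazier et al., 2024). With batch size $n$, the bias is of order $n^{-\min\{s,2\}/2}$. For a function of one mean, jackknife extrapolation reduces it to $n^{-s/2}$ (see Jiao and Han, 2020). Either way, every step of the sampler needs a batch polynomial in $1/\delta$.

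Without nesting, much more is possible. Gopi et al. (2022) sample with $\mathrm{polylog}(1/\delta)$ evaluations when the potential is an expectation of convex Lipschitz functions plus a strongly convex term. Chen et al. (2026) obtain such rates from unbiased gradients or values with subexponential noise, and show that bounded variance alone forces order $1/\delta$.

Randomized telescoping removes the bias of nested estimates (Rhee and Glynn, 2015; Blanchet and Glynn, 2015), but its estimators are unbounded. This matters because no general procedure turns unbounded unbiased estimates of $F$ into nonnegative unbiased estimates of $e^{-F}$ (Jacob and Thiery, 2015).

The closest results on rates concern Bernoulli factories, which turn a $p$-coin into an $f(p)$-coin for a known function $f$ of one variable. Nacu and Peres (2005) obtain running-time tails $n^{-1/2}$ for Lipschitz $f$ and $n^{-1}$ for $C^2$ functions. Holtz et al. (2011) characterize $C^s$, for non-integer $s$, by tails of order $n^{-s/2}$ with a refinement at the endpoints. These results do not cover vector-valued means, unknown outer maps or deeper compositions. To our knowledge, the complexity of (1) was open, including whether polylogarithmic cost is possible.

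## 3 Contribution

We prove matching upper and lower bounds in $\delta$, with constants independent of all dimensions.

| Smoothness | Fixed budget | Expected cost $\Theta(\mathcal R_s(\delta))$ |
|---|---|---|
| $1\le s<2$ | $\Theta(\delta^{-2/s})$ | $\mathcal R_s(\delta)=\delta^{1-2/s}$ |
| $s=2$ (Lipschitz Jacobians) | $\Theta(\delta^{-1})$ | $\mathcal R_s(\delta)=\log(1/\delta)$ |
| $s>2$ | $\Theta(\delta^{-2/s})$ | $\mathcal R_s(\delta)=1$ |

All the upper bounds follow by truncating one exact sampler (Theorem 7.2). The lower bounds hold for $T=2$ and well-conditioned one-dimensional targets (Theorem 8.1). In particular, exact sampling at uniformly bounded expected cost is possible if and only if $s>2$. At the standard smoothness $s=2$, expected cost and fixed budget differ exponentially.

The exact sampler has a constant that is exponential in the problem parameters. Under a log-Sobolev inequality, Theorems 6.1 and 7.1 make this dependence polynomial at fixed depth, at an additive $\mathrm{polylog}(1/\delta)$ cost. We do not claim that these polynomials are optimal.

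## 4 Assumptions and Notations

Fix a real $s\ge1$ and let $k=\lceil s\rceil$. Let $T\ge2$, $H\ge2$, $\Delta\ge1$ and $0<\delta\le1/2$.

1. The algorithm may draw independent copies of each $\xi_t$. It observes a copy only by evaluating $f_{t,\xi_t}$ at points of its choice. Each evaluation is one query.
2. Every $f_{t,\xi}$ is $H$-Lipschitz. Its derivatives of orders $1,\dots,k-1$ have operator norm at most $H$, and $D^{k-1}f_{t,\xi}$ is $(s-k+1)$-Hölder with constant $H$.
3. The noise is bounded: $\|f_{t,\xi}(y)-f_{t,\xi'}(y)\|\le H$ for all $t,y,\xi,\xi'$.
4. The function $r$ is finite and convex, $\pi_0\propto e^{-r}$ is a probability measure, $F\ge0$, and $\mathbf E_{\pi_0}F\le\Delta$.
5. *(Only where stated.)* The target satisfies a log-Sobolev inequality: $\mathrm{KL}(\rho\|\pi)\le\frac1{2\mu}\mathbf E_\rho\|\nabla\log\frac{d\rho}{d\pi}\|^2$ for all $\rho$. This holds if $F+r$ is $\mu$-strongly convex.

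We use the following notation.

- Constants $C,c$, and those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $s$ unless stated otherwise.
- For a step size $h$, let $\gamma_y(dx)\propto\exp(-r(x)-\|x-y\|^2/2h)\,dx$. Drawing from $\pi_0$ or $\gamma_y$ needs no queries.
- We write $\|\cdot\|_1$ for the total variation norm of a signed measure, so that $\mathrm{TV}(\rho,\rho')=\frac12\|\rho-\rho'\|_1$. For finite positive measures, the triangle inequality gives

$$
\mathrm{TV}\bigl(\rho/\|\rho\|_1,\ \rho'/\|\rho'\|_1\bigr)\le\|\rho-\rho'\|_1/\|\rho\|_1.\tag{2}
$$

**Definition 4.1.** A *$\delta$-sampler* is an algorithm whose output law is within total variation $\delta$ of $\pi$ on every admissible instance. If it makes $N$ queries, its *expected cost* is $\mathbf EN$, and a *budget* is a bound on $N$ that holds on every run.

## 5 Main Result

The plan is to sample from a cheap surrogate of $\pi$ and then remove all the bias by rejection.

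Let $\hat F_n$ be the random function obtained by replacing each $f_t$ with an average of $n$ independent sample maps, and let $F_n=\mathbf E\hat F_n$. At a given input, such an average is surely within $H$ of $f_t$, and within $H/\sqrt n$ in root mean square. Each later level magnifies an error by at most $H$. Hence

$$
\mathrm{Lip}(\hat F_n)\le H^T,\qquad|\hat F_n-F|\le TH^T,\qquad|F_n-F|\le TH^T/\sqrt n.\tag{3}
$$

**Definition 5.1.** An *$(M,G)$-decomposition* consists of a random function $\hat F$ and, for each $x$, a random variable $X(x)$, such that:

- $\hat F$ is $G$-Lipschitz and can be evaluated with at most $M$ queries;
- $|X(x)|\le1$ and $\mathbf E\hat F(x)+\mathbf EX(x)=F(x)$;
- for every $n>0$, drawing $X(x)$ takes more than $n$ queries with probability at most $(M/n)^{s/2}$.

**Lemma 5.1 (Randomized telescoping).** Let $\alpha_1,\dots,\alpha_k$ depend only on $s$ and sum to one, and put $\tilde F_n=\sum_j\alpha_jF_{jn}$. Suppose that for all $x,n$ we can draw $W_n(x)$ with $O(Tn)$ queries, where

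$$
\mathbf EW_n(x)=\tilde F_{2n}(x)-\tilde F_n(x),\qquad|W_n(x)|\le An^{-s/2}\ \text{ surely}.\tag{4}
$$

Then there is a decomposition with $M=O(T(1+A^{2/s}))$ and $\hat F=\sum_j\alpha_j\hat F_{jn_0}$, where $n_0=\lceil(4A)^{2/s}\rceil$.

*Proof.* Draw $l\ge0$ with probability $p_l=(1-2^{-s/2})2^{-ls/2}$ and set $X=W_{2^ln_0}/p_l$. Then $|X|\le4An_0^{-s/2}\le1$. By (3), $\tilde F_n\to F$, so $\mathbf EX=F-\tilde F_{n_0}$. The cost is $O(Tn_02^l)$, and $\mathbf P(2^l>z)\le z^{-s/2}$. ∎

The sure bound in (4) is the difficult part, and Sections 6 and 7 establish it. The rest of this section turns a decomposition into a sampler. We start with a standard device (Beskos et al., 2006).

**Lemma 5.2 (Poisson coin).** Let $Y\in[a,a+b]$. Draw $J\sim\mathrm{Poisson}(b)$ and independent copies $Y_1,\dots,Y_J$. Return heads with probability $\prod_{i\le J}(1-(Y_i-a)/b)$. Then $\mathbf P(\text{heads})=e^{a-\mathbf EY}$.

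*Proof.* Apply $\mathbf Ez^J=e^{b(z-1)}$ with $z=1-(\mathbf EY-a)/b$. ∎

We write $\mathrm{Coin}(Y)$ for this coin on the interval $[-1,1]$. It shows heads with probability $e^{-1-\mathbf EY}\ge e^{-2}$.

**Lemma 5.3 (Cost of a random number of calls).** Suppose an algorithm makes $I$ calls, where $\mathbf P(I\ge i)\le c_1e^{-c_2i}$. Suppose that, given the past, each call costs more than $n$ with probability at most $(M/n)^{s/2}$. Then the total cost satisfies $\mathbf P(N>n)\le(M'/n)^{s/2}$, where $M'/M$ depends only on $s,c_1,c_2$. Aborting at the budget $M'\delta^{-2/s}$ changes the output law by at most $\delta$ and gives expected cost $O(M'\mathcal R_s(\delta))$.

*Proof.* If $N>n$, then for some $i$ the $i$-th call is made and costs more than $n/(2i^2)$. Therefore

$$
\mathbf P(N>n)\le\sum_{i\ge1}c_1e^{-c_2i}(2i^2M/n)^{s/2}=:(M'/n)^{s/2}.
$$

The abort probability is at most $\delta$. The truncated cost has mean at most $M'\bigl(1+\int_1^{\delta^{-2/s}}z^{-s/2}dz\bigr)$. ∎

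Under Assumption 5, set

$$
\kappa=1+\frac{G^2}\mu,\qquad\lambda=C\log\frac{\kappa(2+\Delta)}\delta,\qquad h=\frac1{2\lambda G^2},\qquad K=\lceil\kappa\lambda^2\rceil,\tag{5}
$$

where $C$ is a large absolute constant. Let $\mathrm{clip}$ denote projection onto $[-1,1]$.

> **Algorithm 1: Nested sampler**
>
> 1. Draw $x\sim\pi_0$.
> 2. Repeat $K$ times. Draw $y\sim\mathcal N(x,hI)$. Then draw independent $x,x'\sim\gamma_y$ until $\mathrm{Coin}(\mathrm{clip}(\hat F(x)-\hat F(x')))$ shows heads, and keep $x$. Each copy inside the coin evaluates one fresh $\hat F$ at both points.
> 3. If $\mathrm{Coin}(X(x))$ shows heads, output $x$. Otherwise return to step 1.

Step 2 is the proximal sampler of Lee et al. (2021), implemented with the two-point rejection idea of Gopi et al. (2022). Write $\bar F=\mathbf E\hat F$ and $\bar\pi\propto e^{-\bar F-r}$.

**Lemma 5.4 (Convergence to the surrogate).** At the end of step 2, the law $\rho$ of $x$ satisfies $\mathrm{TV}(\rho,\bar\pi)\le\delta/50$.

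*Proof.* Consider first the ideal chain, which draws $x$ from the law proportional to $e^{-\bar F}\gamma_y$. Chen et al. (2022, Theorem 3) show that if $\bar\pi$ has log-Sobolev constant $\bar\mu$, each step of this chain divides $\mathrm{KL}(\cdot\|\bar\pi)$ by at least $(1+\bar\mu h)^2$.

Since $|\bar F-F|\le1$, the Holley–Stroock perturbation lemma (Bakry et al., 2014, Chapter 5) gives $\bar\mu\ge e^{-2}\mu$. Also,

$$
\mathrm{KL}(\pi_0\|\bar\pi)=\mathbf E_{\pi_0}\bar F+\log\mathbf E_{\pi_0}e^{-\bar F}\le\Delta+2 .
$$

By (5), $(1+\bar\mu h)^{2K}\ge e^{\lambda/15}$. Pinsker's inequality therefore bounds the error of the ideal chain by $\sqrt{\Delta+2}\,e^{-\lambda/30}$.

Now fix $y$ and let $Z=\hat F(x)-\hat F(x')$ for independent $x,x'\sim\gamma_y$. The measure $\gamma_y$ is $1/h$-strongly log-concave, so concentration of Lipschitz functions gives $\mathbf Ee^{\pm\lambda Z}\le e^{\lambda^2G^2h}=e^{\lambda/2}$.

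Let $D$ and $\tilde D$ be the means of $Z$ and $\mathrm{clip}(Z)$ given $(x,x')$. The algorithm weights a pair by $e^{-1-\tilde D}\in[e^{-2},1]$. Weighting it by $e^{-1-D}$ would give exactly the ideal marginal for $x$. By Jensen's inequality and $\lambda\ge1$,

$$
\mathbf E|e^{-1-\tilde D}-e^{-1-D}|\le\mathbf E\bigl[e^{|D-\tilde D|}-1\bigr]\le\mathbf E\bigl[e^{(|Z|-1)_+}-1\bigr]\le\mathbf Ee^{\lambda(|Z|-1)}\le2e^{-\lambda/2}.
$$

By (2), each step adds error at most $2e^2e^{-\lambda/2}$. The total error is at most $\sqrt{\Delta+2}\,e^{-\lambda/30}+2e^2Ke^{-\lambda/2}$, which is below $\delta/50$ for large $C$. ∎

**Lemma 5.5 (Accuracy and cost).** With suitable aborts, Algorithm 1 is a $\delta$-sampler with expected cost $O(M(\kappa\lambda^2+\mathcal R_s(\delta)))$ and budget $O(M(\kappa\lambda^3+\delta^{-2/s}))$.

*Proof.* Step 3 accepts with probability $a(x)=e^{-1-F(x)+\bar F(x)}\in[e^{-2},1]$, and $a\bar\pi\propto\pi$. The output law is proportional to $a\rho$. By (2), its error is at most $2e^2\delta/50<\delta/3$.

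Every coin succeeds with probability at least $e^{-2}$ and uses $\mathrm{Poisson}(2)$ copies. Hence the total number of copies of $X$ has an exponential tail with absolute constants. Apply Lemma 5.3 to these copies with error $\delta/3$.

For the same reason, step 2 costs $O(MK)$ in expectation over all rounds. Bound in turn the number of rounds, the number of coin trials, and the sum of the Poisson counts by Chernoff's inequality. This shows that step 2 costs $O(MK\log(1/\delta))$ in total, except with probability $\delta/3$. Abort if it exceeds this amount. ∎

## 6 Simple Splitting Estimator

For $s=2$ there is a short construction with explicit constants. Suppose $f_{t,\xi}$ is $\ell_t$-Lipschitz, has an $L_t$-Lipschitz Jacobian, and satisfies Assumption 3 with constant $\sigma_t$. Take these constants positive, and define

$$
\beta_T=0,\qquad\beta_{t-1}=\ell_t^2\beta_t+L_t\prod_{j>t}\ell_j,\qquad\nu=\sum_{t<T}\beta_t\sigma_t^2 .
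$$

By the chain rule, any composition of averaged sample maps from levels $t+1,\dots,T$ has a $\beta_t$-Lipschitz gradient.

The antithetic estimator of Blanchet and Glynn (2015) compares a batch with its two halves, and that difference is small only with high probability. We instead pass from $n$ to $2n$ samples by splitting one sample at a time, as in Lindeberg's replacement method.

Define *configuration $(t,i)$* as follows. Levels before $t$ average $2n$ samples, and levels after $t$ average $n$ samples. Level $t$ uses $2i$ samples of weight $1/(2n)$ and $n-i$ samples of weight $1/n$.

> **Algorithm 2: Splitting estimator $W_n(x)$**
>
> 1. Draw $t<T$ with probability $\beta_t\sigma_t^2/\nu$, and draw $i$ uniformly from $\{1,\dots,n\}$.
> 2. Compute the output $y$ of level $t$ in configuration $(t,i-1)$. Redraw one level-$t$ sample of weight $1/n$ to obtain $y'$.
> 3. Draw one sampled composition $\Phi$ of the later levels, and return
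> $$W_n=\frac{n\nu}{\beta_t\sigma_t^2}\Bigl[\Phi\Bigl(\frac{y+y'}2\Bigr)-\frac{\Phi(y)+\Phi(y')}2\Bigr].$$

**Lemma 6.1 (Bound on the estimator).** We have $\mathbf EW_n=F_{2n}-F_n$ and $|W_n|\le\nu/(8n)$.

*Proof.* Let $F_{t,i}$ be the mean output of configuration $(t,i)$. The midpoint $(y+y')/2$ is distributed as the level-$t$ output of that configuration. So the bracket has conditional mean $F_{t,i}-F_{t,i-1}$.

These means telescope, since $F_{1,0}=F_n$ and $F_{t,n}=F_{t+1,0}$. Moreover $F_{T,0}=F_{2n}$, because the size of the last batch does not affect the mean.

Finally, $\|y-y'\|\le\sigma_t/n$, so the bracket has absolute value at most $\beta_t\sigma_t^2/(8n^2)$. ∎

Lemma 5.1 with $(\alpha_1,\alpha_2)=(1,0)$, followed by Lemma 5.5, gives the next theorem.

**Theorem 6.1 (Total query complexity, $s=2$).** Under Assumptions 1–5, take $G=\ell_1\cdots\ell_T$ in (5). There is a $\delta$-sampler with

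$$
\text{expected cost }O\bigl(T(1+\nu)\kappa\lambda^2\bigr)\qquad\text{and budget }O\bigl(T(1+\nu)(\kappa\lambda^3+\delta^{-1})\bigr).
$$

**Remark 6.1.** If $\ell_t=1$, $L_t=L$ and $\sigma_t=\sigma$ for all $t$, then $\nu\le T^2L\sigma^2/2$. The cost is then polynomial in the depth as well.

## 7 Tilted Extrapolation Estimator

For general $s$, we divide each batch into groups and extrapolate across unions of groups. The result is small when the groups are balanced. To make it small on every run, we deliberately favor unbalanced groupings and correct by an importance weight. The weight shrinks exponentially in the imbalance, while the extrapolated difference grows only polynomially.

Let $m=2k$ and $\mathcal W=\{\mathbf 1_B/|B|:\emptyset\ne B\subseteq\mathbb Z_m\}\subset\mathbb R^m$. A *table* is a map $u$ from $\mathcal W$ to a Euclidean space, with norm $|u|^2=\sum_w\|u(w)\|^2$.

For $0\le j<k$, let $\mathcal P_j$ consist of the restrictions to $\mathcal W$ of polynomial maps of degree at most $j$. For $j\ge k$, let $\mathcal P_j$ consist of all tables, and let $\mathcal P_{-1}=\{0\}$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal P_j\cap\mathcal P_{j-1}^\perp$. Writing $\bar j=\min\{j,s\}$, define for $\eta>0$

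$$
\|u\|_\eta^2=\sum_{j=0}^k\eta^{-2\bar j}|\Pi_ju|^2,\qquad[u]_\eta=\|u-\Pi_0u\|_\eta .
$$

The first is a Hilbert norm. The definitions give

$$
\|u\|_\eta\le\eta^{-\bar j}|u|\quad(u\in\mathcal P_j,\ \eta\le1),\qquad[u]_{\Gamma\eta}\le[u]_\eta/\Gamma\quad(\Gamma\ge1).\tag{6}
$$

Let $\alpha_1,\dots,\alpha_k$ be the Lagrange weights satisfying $\sum_j\alpha_jQ(1/j)=Q(0)$ for every polynomial $Q$ of degree below $k$. They sum to one. For a scalar table $u$, let $U_ju$ be the average of $u(\mathbf 1_B/j)$ over $|B|=j$, and set

$$
\Lambda(u)=\sum_{j=1}^k\alpha_j\,(U_{2j}u-U_ju).
$$

In the algorithm, $\Gamma=C_0H$, where $C_0\ge1$ is the constant of Lemma 7.3. An $m$-tuple of tables carries the product Hilbert norm, also written $\|\cdot\|_\eta$.

> **Algorithm 3: Tilted estimator $W_n(x)$**
>
> Start with the constant table $u\equiv x$, scale $\eta=n^{-1/2}$ and weight $\omega=1$. For $t=1,\dots,T$:
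>
> 1. Draw level-$t$ samples $\xi_{i,a}$ for $1\le i\le n$ and $a\in\mathbb Z_m$. Query the tables $g_{i,a}=f_{t,\xi_{i,a}}\circ u$, and put $\bar g_i=\frac1m\sum_ag_{i,a}$.
> 2. For $z\in\mathbb Z_m$, put $V_i(z)=(g_{i,a+z}-\bar g_i)_{a\in\mathbb Z_m}$. Set $b=1+\max_{i,z}\|V_i(z)\|_\eta$ and $\Psi(S)=\cosh\bigl(\|S\|_\eta/(b\sqrt n)\bigr)$.
> 3. Set $S=0$. For $i=1,\dots,n$, draw $z_i$ with probability $q_i(z)\propto\Psi(S+V_i(z))$, then update $\omega\leftarrow\omega/(m\,q_i(z_i))$ and $S\leftarrow S+V_i(z_i)$.
> 4. Set $R_t=\|S\|_\eta/(b\sqrt n)$ and update
> $$u(w)\leftarrow\frac1n\sum_{i,a}w_a\,g_{i,a+z_i}(w),\qquad\eta\leftarrow\Gamma\bigl(\eta+R_t/\sqrt n\bigr).$$
>
> Return $W_n=\omega\,\Lambda(u)$.

The algorithm uses $O(Tn)$ queries and $O(Tn)$ vector operations, and it needs no derivatives. Write $u_t,\eta_t$ for the values after level $t$.

**Lemma 7.1 (Mean and cancellation).** We have $\mathbf EW_n=\tilde F_{2n}(x)-\tilde F_n(x)$, and $\Lambda$ vanishes on $\mathcal P_{k-1}$.

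*Proof.* Condition on all the samples. Then $\omega$ is the likelihood ratio of independent uniform shifts to the shifts used by the algorithm. So $\mathbf EW_n$ equals the mean of $\Lambda(u_T)$ under uniform shifts.

Under that law the shifted samples are again independent, with their original distributions. Thus $u_T(\mathbf 1_B/|B|)$ is distributed as $\hat F_{|B|n}(x)$, which proves the first claim.

Let $u$ be a monomial of degree $l<k$ in $v\le l$ distinct variables. Then

$$
U_ju=j^{-l}\,\frac{j(j-1)\cdots(j-v+1)}{m(m-1)\cdots(m-v+1)}=Q(1/j)
$$

for a polynomial $Q$ of degree at most $l$. Both $\sum_j\alpha_jQ(1/j)$ and $\sum_j\alpha_jQ(1/(2j))$ equal $Q(0)$, so $\Lambda(u)=0$. ∎

**Lemma 7.2 (Bound on the weight).** On every run, $\omega\le8^T\exp(-\sum_tR_t)$.

*Proof.* We use the hyperbolic cosine potential of Pinelis (1994). The function $\varphi(y)=\cosh\|y\|$ has Hessian eigenvalues $\cosh\|y\|$ and $\sinh\|y\|/\|y\|$, both at most $\varphi(y)$. Also $\varphi(y+v)\le e^{\|v\|}\varphi(y)$.

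We have $\sum_zV_i(z)=0$ and $\|V_i(z)\|_\eta/(b\sqrt n)\le n^{-1/2}$. Taylor's formula therefore gives

$$
\frac1m\sum_z\Psi(S+V_i(z))\le\Bigl(1+\frac e{2n}\Bigr)\Psi(S).
$$

So row $i$ multiplies $\omega$ by at most $(1+\frac e{2n})\Psi(S)/\Psi(S+V_i(z_i))$. Over level $t$, these factors telescope to at most $e^{e/2}/\cosh R_t\le8e^{-R_t}$. ∎

**Lemma 7.3 (Propagation through one level).** Let $\eta=\eta_{t-1}$ and $\eta'=\eta+R_t/\sqrt n$. If $\eta'\le1$ and $[u_{t-1}]_\eta\le1$, then $[u_t]_{\eta'}\le C_0H$, where $C_0$ depends only on $s$.

*Proof.* Write $u_{t-1}=y+v$, where $y=\Pi_0u_{t-1}$ is constant and $v=\sum_{j=1}^kv_j$ with $v_j=\Pi_ju_{t-1}$. Then $|v_j|\le\eta^{\bar j}$ and $|v|\le\eta$. For a sample map $f$, Assumption 2 gives

$$
f\circ u_{t-1}=f(y)+\sum_{l=1}^{k-1}\frac1{l!}\sum_{j_1,\dots,j_l}D^lf(y)[v_{j_1},\dots,v_{j_l}]+E,\qquad|E|\le CH\eta^s .
$$

The term indexed by $j_1,\dots,j_l$ lies in $\mathcal P_j$ for $j=j_1+\dots+j_l$. Its norm is at most $CH\eta^{\bar j_1+\dots+\bar j_l}\le CH\eta^{\bar j}$. Applying (6) to each term and to $E\in\mathcal P_k$ gives

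$$
[g_{i,a}]_\eta\le CH .
$$

Assumption 3 gives $|\Pi_0(g_{i,a}-\bar g_i)|\le CH$. Together these bounds imply $b\le CH$.

Let $S=(S_a)_a$ be the final value in step 3. Since $\sum_aw_a=1$,

$$
u_t(w)=\frac1n\sum_i\bar g_i(w)+\sum_a\sum_{j=0}^k\frac{w_a}n\,(\Pi_jS_a)(w).
$$

The first average has $[\,\cdot\,]_{\eta'}\le CH$, because $\eta'\ge\eta$. The term indexed by $(a,j)$ lies in $\mathcal P_{j+1}$, and its norm is at most

$$
\eta^{\bar j}\,\|S\|_\eta/n=b\,\eta^{\bar j}R_t/\sqrt n\le b\,(\eta')^{\min\{j+1,s\}} .
$$

By (6), each of these $m(k+1)$ terms contributes at most $b$ to $[u_t]_{\eta'}$. ∎

**Lemma 7.4 (Bound on the estimator).** On every run, $|W_n|\le(CH)^{(s+1)T}n^{-s/2}$.

*Proof.* Suppose first that $\eta_T\le1$. All earlier scales are then at most one. Starting from $[u_0]_{\eta_0}=0$, Lemma 7.3 and the second part of (6) give $[u_t]_{\eta_t}\le1$ by induction. By Lemma 7.1,

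$$
|\Lambda(u_T)|=|\Lambda(\Pi_ku_T)|\le C\eta_T^s .
$$

If instead $\eta_T>1$, every entry of $u_T$ is still within $TH^T$ of $F(x)$ by (3), and $\Lambda$ vanishes on constants. So in both cases $|\Lambda(u_T)|\le CTH^T\eta_T^s$.

With $R=\sum_tR_t$, the recursion for the scales gives $\eta_T\le\Gamma^T(1+R)/\sqrt n$. Lemma 7.2 now yields

$$
|W_n|\le CT\,(8H\Gamma^s)^T\,(1+R)^se^{-R}\,n^{-s/2}.
$$

The factor $(1+R)^se^{-R}$ is bounded by a constant depending only on $s$. ∎

Thus (4) holds, and Lemma 5.1 gives a decomposition with $M=(CH)^{4T}$ and $G=CH^T$.

### 7.1 Log-Sobolev Case

Applying Lemma 5.5 to this decomposition proves the following.

**Theorem 7.1 (Total query complexity).** Under Assumptions 1–5, take $G=CH^T$ in (5). There is a $\delta$-sampler with

$$
\text{expected cost at most }(CH)^{4T}\bigl(\kappa\lambda^2+\mathcal R_s(\delta)\bigr)\qquad\text{and budget }(CH)^{4T}\bigl(\kappa\lambda^3+\delta^{-2/s}\bigr).
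$$

### 7.2 Exact Case

**Theorem 7.2 (Total query complexity).** Under Assumptions 1–4, there is an algorithm whose output has law exactly $\pi$ and whose number of queries satisfies $\mathbf P(N>n)\le C'n^{-s/2}$. Truncating it gives a $\delta$-sampler with budget $C'\delta^{-2/s}$ and expected cost at most $C'\mathcal R_s(\delta)$. Here $C'$ depends only on $s,T,H,\Delta$.

*Proof.* Let $Y=\hat F(x)+X(x)$. Then $\mathbf EY=F(x)$, and (3) gives

$$
|Y-F(x)|\le B:=1+TH^T\sum_j|\alpha_j| .
$$

In each round, draw $x\sim\pi_0$ and one copy $Y_0$ of $Y$. Then toss two coins.

- The first has success probability $e^{-Y_0-B}$. This is at most one because $F\ge0$.
- The second is the Poisson coin for fresh copies of $Y$ on the interval $[Y_0-2B,Y_0+2B]$. It succeeds with probability $e^{Y_0-2B-F(x)}$.

Output $x$ if both succeed. Whatever the value of $Y_0$, this happens with probability $e^{-F(x)-3B}$. Hence the output has law $\pi$.

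By Jensen's inequality, each round succeeds with probability at least $e^{-\Delta-3B}$. It uses $1+\mathrm{Poisson}(4B)$ copies of $Y$, so the total number of copies has an exponential tail. Each copy costs more than $n$ with probability at most $(2M/n)^{s/2}$. Lemma 5.3 completes the proof. ∎

## 8 Lower Bound

Signed bumps placed on a code are a classical tool for lower bounds in functional estimation (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). We nest flat-topped bumps inside one another, so that a single family of instances is hard at every sample size. This is what produces the logarithm at $s=2$.

Let $p=\lceil32\log(1/\delta)\rceil$. By the Gilbert–Varshamov bound, there is a code $\mathcal C\subset\{\pm p^{-1/2}\}^p$ with $|\mathcal C|\ge e^{p/8}$ and pairwise Euclidean distances at least one. Put

$$
\tau_j=\tfrac14H^{-1/s}\,16^{1-j}\qquad(j\ge1),
$$

and choose $J\ge1$ with $H\tau_J^s\le\delta$. A *word* $v=(v_1,\dots,v_j)\in\mathcal C^j$ of length $|v|=j\le J$ has center $\theta_v=\sum_{l\le j}\tau_lv_l$. Words of length $J$ are *leaves*.

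Let $P_v$ be the product law on $\{\pm p^{-1/2}\}^p$ with mean $\theta_v$. It exists because the coordinates of $\sqrt p\,\theta_v$ lie in $[-4/15,4/15]$. Set $n_j=\lfloor\tau_j^{-2}/32\rfloor$. For a word $v$ of length $j\ge1$, let $Q_v$ be the average of $P_{v'}^{\otimes n_j}$ over the leaves $v'$ that extend $v$.

**Lemma 8.1 (Hidden signs).** There are signs $\epsilon_v\in\{\pm1\}$ such that every word $v$ with $0\le|v|<J$ satisfies

$$
\Bigl\|\frac1{|\mathcal C|}\sum_{z\in\mathcal C}\epsilon_{vz}Q_{vz}\Bigr\|_1\le\delta .
$$

*Proof.* Let $j=|v|+1$ and let $v'$ be a leaf extending $v$. The coordinates of $\sqrt p\,(\theta_{v'}-\theta_v)$ have absolute value at most $\frac{16}{15}\tau_j$. For two sign variables with means $a'$ and $a$, the chi-square divergence is $(a'-a)^2/(1-a^2)$, which here is at most $2\tau_j^2$.

By tensorization and convexity, the density of $Q_{vz}$ with respect to $P_v^{\otimes n_j}$ has second moment at most $e^{2pn_j\tau_j^2}\le e^{p/16}$. For independent uniform signs, the signed average of these densities therefore has expected squared $L^2$ norm at most

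$$
e^{p/16}/|\mathcal C|\le e^{-p/16}\le\delta^2 .
$$

Some choice of signs attains this bound, and the $L^1$ norm is at most the $L^2$ norm. Make this choice separately for each $v$. ∎

Let $\chi(y)\in[0,1]$ be a fixed smooth function of $\|y\|^2$ that equals one for $\|y\|\le1/8$ and zero for $\|y\|\ge1/4$. Its derivatives are bounded independently of $p$. With $a=H/C$ for a large constant $C$, define

$$
\psi(y)=a\sum_{1\le|v|\le J}\epsilon_v\,\tau_{|v|}^s\,\chi\Bigl(\frac{y-\theta_v}{\tau_{|v|}}\Bigr).
$$

The instance indexed by a leaf $v$ has $x\in\mathbb R$ and

$$
\xi\sim P_v,\qquad f_{1,\xi}(x)=(x,\xi),\qquad f_2(x,y)=1+\psi(y)\tanh x,\qquad r(x)=x^2/2 .
$$

For $T>2$, append identity maps. Only the law of $\xi$ depends on $v$.

**Lemma 8.2 (Admissibility).** These instances satisfy Assumptions 1–5 with $\mu=1/2$. Moreover $|\psi|\le1/2$, and every leaf $v$ satisfies

$$
\psi(\theta_v)=a\sum_{j=1}^J\epsilon_{v_1\dots v_j}\,\tau_j^s.\tag{7}
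$$

*Proof.* The bumps of two sibling words of length $j$ have radius $\tau_j/4$ and centers at least $\tau_j$ apart, so they are disjoint. The bumps of all proper descendants of a word of length $j$ lie within $\tau_j/15+\tau_j/64<\tau_j/8$ of its center, where its own bump is constant. This gives (7) and $|\psi|\le\frac{16}{15}a\tau_1^s\le\frac12$. It also shows that at each point at most one bump has a nonzero derivative of positive order.

By scaling, each summand of $\psi$ has derivatives of integer order $1\le l\le s$ bounded by $Ca$. Its derivative of order $k-1$ is $(s-k+1)$-Hölder with constant $Ca$.

The derivative bounds pass directly to $\psi$, which settles the case $k=1$. For $k\ge2$, a difference $D^{k-1}\psi(y)-D^{k-1}\psi(y')$ involves at most two summands, so the Hölder bound passes to $\psi$ as well. By the product rule, $f_2$ satisfies Assumption 2 when the constant in $a=H/C$ is large enough.

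The first map is affine and $1$-Lipschitz, with noise at most $2\le H$. Finally, $F(x)=1+\psi(\theta_v)\tanh x$ is nonnegative, $\mathbf E_{\pi_0}F=1$, and $(F+r)''\in[1/2,3/2]$. ∎

**Theorem 8.1 (Lower bound on query complexity).** Run any $\delta$-sampler on the instance indexed by a uniformly random leaf. For every integer $n\ge1$,

$$
\mathbf P(N>n)\ge c\min\{1,Hn^{-s/2}\}-3\delta.\tag{8}
$$

Consequently, for $\delta$ below a constant depending only on $s$, every $\delta$-sampler needs budget $\Omega((H/\delta)^{2/s})$, and has expected cost $\Omega(H^{2/s}\mathcal R_s(\delta))$ on some instance.

*Proof.* Let $q(z)$ be the probability of $\{x<0\}$ under the density proportional to $\exp(-x^2/2-z\tanh x)$. Since $\tanh$ is strictly increasing,

$$
q'(z)=-\mathrm{Cov}(\mathbf 1_{x<0},\tanh x)>0 .
$$

By continuity, $q'\ge c_0$ on $[-1/2,1/2]$ for some absolute constant $c_0\in(0,1]$.

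Fix $j\le J$ and condition on the first $j-1$ letters of the random leaf $v$. Write $\epsilon=\epsilon_{v_1\dots v_j}$, and let $z_0$ be the sum of the first $j-1$ terms of (7). The terms after the $j$-th have total absolute value at most $a\tau_j^s/15$. Hence

$$
\epsilon\,\bigl(q(\psi(\theta_v))-q(z_0)\bigr)\ge c_0a\tau_j^s/2 .
$$

Evaluating the signed measure of Lemma 8.1 on the whole space gives $|\mathbf E\epsilon|\le\delta$. Therefore

$$
\mathbf E\bigl[\epsilon\,q(\psi(\theta_v))\bigr]\ge c_0a\tau_j^s/2-\delta.\tag{9}
$$

Let $\mathcal E$ be the event that the sampler stops within $n_j$ queries and outputs a negative number. Number the copies of $\xi$ in the order in which they are first queried. Then $\mathcal E$ is determined by the first $n_j$ copies and the internal randomness, through a rule that does not depend on $v$. Writing $\mathbf P_v$ for probability on instance $v$, Lemma 8.1 gives

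$$
|\mathbf E[\epsilon\,\mathbf P_v(\mathcal E)]|\le\delta .
$$

The accuracy of the sampler gives

$$
|q(\psi(\theta_v))-\mathbf P_v(\mathcal E)|\le\delta+\mathbf P_v(N>n_j).
$$

Combining these two bounds with (9) and averaging over the first $j-1$ letters yields

$$
\mathbf P(N>n_j)\ge c_0a\tau_j^s/2-3\delta .
$$

This also holds for $j>J$, where the right side is negative.

Given $n$, take the least $j$ with $n\le n_j$. If $j=1$, then $a\tau_1^s$ is a positive constant depending only on $s$. Otherwise $n>\tau_{j-1}^{-2}/32$, so $\tau_j^2>1/(8192n)$. This proves (8).

For $\delta\le c/6$ and $n\le(cH/6\delta)^{2/s}$, the right side of (8) is at least $\frac c2\min\{1,Hn^{-s/2}\}$. Its positivity gives the bound on the budget, and summing over these $n$ gives the bound on the expected cost. ∎

**Remark 8.1.** Theorems 7.2 and 8.1 together prove the table in Section 3. For $s=2$ and $T=2$, the hard instances have $\nu\le4H$, so the leading term $\nu/\delta$ of the budget in Theorem 6.1 is also optimal in $\nu$. The construction uses inner dimension $O(\log(1/\delta))$. We do not claim the same sharp rates when the inner dimension is held fixed.
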